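\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELHr}{\ensuremath{\mathcal{ELH}^r}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\st}[1]{\langle #1\rangle}

\title{Undecidability of Provenance for Subsumption in Unrestricted \ELHr}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study subsumption in \ELHr{} TBoxes annotated with provenance. The known
upper bounds, NP for the Trio semiring and PTime for a left-absorbing product,
assume that right-hand sides of axioms contain no conjunctions and no qualified
existential restrictions. We show that, if this assumption is dropped and the
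semantics is kept, both problems become undecidable; more precisely,
$\Pi^0_1$-complete. One role and one existential right-hand side suffice, and
all axioms may have the label $1$. The proofs exploit that a monomial can have
arbitrarily many variables, but only finitely many factors.
\end{abstract}

\section{Introduction}

Semiring provenance \cite{GKT07} records how a consequence depends on the data
from which it was obtained. In description logics, the axioms of an ontology
are labelled with variables, and a consequence is labelled with a
\emph{monomial}, the product of the labels that take part in one of its
derivations \cite{CLOPX19,BOPP20}. This is made precise through interpretations
in which every membership of an element in a concept carries a set of
monomials.

For \ELHr, this semantics was introduced by Bourgaux et al.~\cite{BOPP20}, who
placed the entailment of an annotated subsumption in \textsc{PSpace} for the
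commutative and idempotent product of the Trio semiring. Pe\~naloza
\cite{Pen21} lowered the bound to \textsc{NP}, and to polynomial time for a
non-commutative, \emph{left-absorbing} product. Both papers, like the more
recent general framework \cite{BOP26}, exclude conjunctions and qualified
existential restrictions from right-hand sides. The semantics does give a
meaning to such axioms. They are left out because this meaning is unintuitive:
$A\sqsubseteq B\sqcap C$ lets a model split a monomial between $B$ and $C$ as it
pleases \cite[Example~4]{BOPP20}. Since the restriction is a mere normal form in
classical reasoning, one may expect that the upper bounds extend to the whole
logic, perhaps at some cost in complexity.

In this paper we show that they do not extend at any cost. For both products,
entailment of annotated subsumptions in unrestricted \ELHr{} is
$\Pi^0_1$-complete. It is enough to allow conjunctions of concept names on the
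right, along with the single axiom $A\sqsubseteq\exists R.A$, and no label other
than $1$ is needed. With a second role, undecidability also holds when each
axiom has a variable of its own (multiplied on the left, as in the definition of
the semantics). For the Trio product, conjunctions alone make the problem
\textsc{ExpSpace}-hard, even without roles. To our knowledge, the complexity of
the unrestricted logic had not been determined before.

The closest result is the undecidability of fuzzy \EL{} under the
infinite-valued \L ukasiewicz semantics \cite{BCP17}, which relies on arithmetic
over truth degrees. Idempotent monomials behave differently: finitely many
variables yield finitely many annotations, and instance checking stays
decidable. Undecidability comes only from the quantification over all monomials
that is implicit in a subsumption. Knudstorp \cite{Knu24,Knu25} proved
undecidability for relevant and modal logics with a connective interpreted by
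set union, but those logics have lattice connectives and implication or
negation, which are not available here. We borrow two general ideas. Repetition
in a finite structure is the source of undecidability in Gurevich's work on
finite semigroups \cite{Gur66}. A budget that grows by one after each faultless
round of a simulation is used for reset nets and lossy counter machines
\cite{DFS98,Mayr03}.

\section{Preliminaries}

Let $N_V$ be a countably infinite set of variables. \emph{Monomials} are words
over $N_V$, multiplied by concatenation, with the empty word $1$ as unit. We use
the two identifications of words considered in \cite{Pen21}. Under the
\emph{commutative product}, which is that of the Trio semiring, a monomial $n$
is identified with its set of variables $\var(n)$, so the product is union.
Under the \emph{left-absorbing product}, only the first occurrence of each
variable is kept. In both cases, $xyx=xy$ holds for all monomials $x,y$; we have
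$xy=x$ whenever $\var(y)\subseteq\var(x)$; and there are finitely many monomials
over a finite set of variables. Sets of monomials are multiplied elementwise:
$KK'=\{xy\mid x\in K,y\in K'\}$.

\emph{Concepts} are given by $C::=A\mid\top\mid C\sqcap C\mid\exists R.C$, for
concept names $A$ and role names $R$, and $\exists R$ abbreviates
$\exists R.\top$. An (unrestricted) \emph{TBox} is a finite set of concept
inclusions $C\sqsubseteq D$ (GCIs), role inclusions $R\sqsubseteq R'$, and range
restrictions $\mathsf{ran}(R)\sqsubseteq A$, each with a label from
$N_V\cup\{1\}$. The logic of \cite{BOPP20,Pen21} additionally requires $D$ to be
a concept name or of the form $\exists R$. We call a TBox \emph{plain} if all
its labels are $1$.

We use the semantics of \cite{BOPP20,Pen21}, in functional notation. An
\emph{interpretation} $\I$ has a non-empty domain, and assigns sets of monomials
$A^\I(d)$ and $R^\I(d,e)$ to all elements $d,e$. It is extended by
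\begin{align*}
\top^\I(d)&=\{1\}, &
(\exists R.C)^\I(d)&=\textstyle\bigcup_e R^\I(d,e)\,C^\I(e),\\
(C\sqcap D)^\I(d)&=C^\I(d)\,D^\I(d), &
\mathsf{ran}(R)^\I(d)&=\textstyle\bigcup_e R^\I(e,d).
\end{align*}
It satisfies $(C\sqsubseteq D,m)$ if $\{m\}C^\I(d)\subseteq D^\I(d)$ for all $d$,
and likewise for the other axioms.\footnote{The non-commutative example in
\cite{Pen21} multiplies labels on the right, whereas the definition there
multiplies them on the left. We follow the definition. The choice has no effect
on plain TBoxes with $m=1$, and so concerns our lower bounds only in
Section~\ref{sec:labels}.} We write $\T\models(A\sqsubseteq B,m)$ if every model
of $\T$ satisfies $(A\sqsubseteq B,m)$. This fails iff there is a
\emph{witness}; that is, a monomial $n$ such that $n\in A^\I(d)$ and
$mn\notin B^\I(d)$ for some model $\I$ of $\T$ and some element $d$.

\begin{example}
Let $\T=\{(A\sqsubseteq B\sqcap B,1)\}$. The one-element model with
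$A^\I(d)=\{xy\}$ and $B^\I(d)=\{x,y\}$ shows that
$\T\not\models(A\sqsubseteq B,1)$. Every witness has at least two variables,
although $\T$ mentions none.
\end{example}

For a set $Y$ of variables, let $\I|_Y$ be obtained from $\I$ by discarding all
monomials that use a variable outside $Y$. A product is a monomial over $Y$ iff
both factors are. By induction, $C^{\I|_Y}(d)$ thus consists of the monomials
over $Y$ in $C^\I(d)$. Hence, if $\I$ is a model of $\T$ and $Y$ contains the
variables of $\T$, then $\I|_Y$ is also a model of $\T$. A standard filtration
now gives an upper bound.

\begin{proposition}\label{prop:upper}
For both products it is decidable, given $\T,A,B,m$, and $n$, whether $n$ is a
witness. Hence, deciding $\T\models(A\sqsubseteq B,m)$ is in $\Pi^0_1$.
\end{proposition}
\begin{proof}
Let $\I$ show that $n$ is a witness. We can assume that $\I=\I|_Y$, where $Y$ is
the set of variables of $\T$, $m$, and $n$. Merge elements that have the same
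sets for $A$, $B$, and all subconcepts occurring in $\T$. Interpret a role
between two classes as the union of its values between their members. By
induction, each of these concepts has the same set at a class as at its members.
Thus the GCIs still hold and $n$ is still a witness. Role inclusions and range
restrictions are preserved because products distribute over unions. The number
of classes is computably bounded, so finitely many finite interpretations need
to be inspected. \qed
\end{proof}

The same argument, with named individuals left unmerged, decides whether an
ontology with assertions entails an annotated concept assertion, since there all
relevant variables are part of the input.

For the lower bounds we use \emph{basic} TBoxes. These are plain, contain only
GCIs over a single role $R$, and include the axiom $A\sqsubseteq\exists R.A$;
all their other right-hand sides are conjunctions of concept names. The next
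lemma describes a model of such a TBox along one infinite path.

\begin{lemma}\label{lem:path}
Consider either product. Let $\I$ be a model of a basic TBox $\T$, and let
$n\in A^\I(d)$. There are sets $C_k$ of monomials over $\var(n)$, for all
concepts $C$ and all $k\ge0$, such that
\begin{enumerate}
\item $C_0\subseteq C^\I(d)$ and $\top_0=\{1\}$;
\item $n\in A_k$ and $\top_k\neq\emptyset$;
\item $(C\sqcap D)_k=C_kD_k$ and $C_{k+1}\subseteq(\exists R.C)_k$; and
\item $C_k\subseteq D_k$ for every $C\sqsubseteq D$ in $\T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $\I$ by $\I|_{\var(n)}$, and let $d_0=d$ and $n_0=n$. Given
$n_k\in A^\I(d_k)$, the axiom $A\sqsubseteq\exists R.A$ yields an element
$d_{k+1}$ and a factorisation $n_k=r_{k+1}n_{k+1}$ with
$r_{k+1}\in R^\I(d_k,d_{k+1})$ and $n_{k+1}\in A^\I(d_{k+1})$. Let
$\rho_k=r_1\cdots r_k$ and $C_k=\{\rho_k\}C^\I(d_k)$. Then
$n=\rho_kn_k\in A_k$. The claim on conjunctions holds because
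$\rho_kx\rho_ky=\rho_kxy$. The remaining claims follow directly from the
semantics. \qed
\end{proof}

Our axioms are best read from right to left. We therefore write the \emph{rule}
$C\Rightarrow D$ for the axiom $(D\sqsubseteq C,1)$. Within rules, conjunction is
denoted by juxtaposition.

\section{Machines}

We use three models of computation. Queue machines and recurrences are the
sources of our two reductions, and vector addition systems serve to build a
countermodel.

\subsection{Queue Machines}

A \emph{queue machine} $\M$ has a finite set $Q$ of states, an initial state
$q_0$, and a finite alphabet $\Gamma$. A state $q$ has either a single
\emph{write instruction} $(q,!a,q')$, which appends $a$ to the queue, or a set of
\emph{read instructions} $(q,?a,q')$, at most one for each $a\in\Gamma$, which
remove $a$ from its front. The machine starts with an empty queue and halts when
no instruction applies. Queue machines can execute tag systems, so their
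non-halting problem is $\Pi^0_1$-complete \cite{Min61}.

Let $a_0,a_1,\ldots$ be the symbols written in the unique run of $\M$. A
\emph{snapshot} $(q,r,w)$ gives the state and the numbers of symbols read and
written at some point of this run; the queue is then $a_r\cdots a_{w-1}$. If
$\M$ does not halt, then $w$ takes every value in $\mathbb N$.

\subsection{Vector Addition Systems}

A \emph{vector addition system with states} (VASS) has finite sets of states and
counters, an initial state $c_0$, and finitely many transitions $(c,u,v,c')$,
where the vectors $u,v$ assign a natural number to each counter. Such a
transition leads from the configuration $(c,z+u)$ to $(c',z+v)$, for every
vector $z\ge0$. A state is \emph{reachable} if it occurs in a configuration
reachable from $(c_0,0)$. Deciding whether a state is reachable is
\textsc{ExpSpace}-hard, even with numbers in unary \cite{Lip76,Esp98}.

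\subsection{Recurrences}

A \emph{recurrence} $\Rec=(\Gamma,\delta,l,t)$ consists of a finite alphabet
$\Gamma$, two distinct symbols $l,t\in\Gamma$, and a partial function
$\delta:\Gamma^2\to\Gamma\setminus\{l,t\}$. Its \emph{table} is the partial
function $\tau$ on $\mathbb N^2$ with $\tau(0,j)=l$ for $j\ge0$, $\tau(i,0)=t$
for $i\ge1$, and
\[
\tau(i,j)=\delta\big(\tau(i-1,j),\tau(i,j-1)\big)\qquad(i,j\ge1).
\]
We call $\Rec$ \emph{total} if $\tau$ is defined everywhere. Undefinedness
propagates to larger arguments, so otherwise $\tau(p,p)$ is undefined for some
$p\ge1$.

Totality is $\Pi^0_1$-hard by the usual tableau encoding. Take a deterministic
Turing machine started at cell $0$ of a blank two-way tape, and store its state
in the scanned cell. For $i,j\ge1$, we let $\tau(i,j)$ be the contents of the
cells $i-j$ and $i-j+1$ at time $i+j-2$. Thus $\delta(l,t)$ is the initial pair.
In all other cases, the two arguments of $\delta$ are the four cells that
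determine the new pair one step earlier, with $l$ and $t$ read as pairs of
blanks. We leave $\delta$ undefined if an argument contains a halting state. The
recurrence is then total iff the machine does not halt.

\section{The TBox}\label{sec:tbox}

In this section and the next, the product is commutative. Given a queue machine
$\M$, we construct a basic TBox $\T_\M$ that entails $(A\sqsubseteq B,1)$ iff
$\M$ does not halt. The idea is to lay out the queue along the path from
Lemma~\ref{lem:path}. As $n$ has finitely many subsets, two positions of the
path look alike, and the stretch between them can be treated as a ring. A
machine that writes forever goes around every ring and returns to its origin. A
halting machine fails to do so on all large rings.

The concept names are $A,B,Z$, the elements of $Q$ and $\Gamma$, and three
markers: $O$ for the origin, and $F$ and $E$ for the front and the end of the
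queue. The TBox $\T_\M$ consists of $A\sqsubseteq\exists R.A$ and the rules in
Table~\ref{tab:queue}.

\begin{table}[tb]
\caption{The rules of $\T_\M$, where $q$ ranges over $Q$.}\label{tab:queue}
\vspace*{-5mm}
\begin{align*}
B&\Rightarrow\exists R.B, & B&\Rightarrow q_0\,O\,F\,E, &
   q&\Rightarrow\exists R.q,\\
q\,E&\Rightarrow\exists R.Z, & Z\,O&\Rightarrow A, &
   X&\Rightarrow\top\quad(X\in\Gamma\cup\{F\}),
\end{align*}
\vspace*{-7mm}
\begin{align*}
q\,E&\Rightarrow a\;\exists R.(q'\,E) &&\text{for each instruction }(q,!a,q'),\\
q\,F\,a&\Rightarrow\exists R.(q'\,F) &&\text{for each instruction }(q,?a,q').
\end{align*}
\end{table}

Let $\I$ be a model of $\T_\M$ and $n\in A^\I(d)$, and take the sets from
Lemma~\ref{lem:path}. There are $i\ge0$ and $p\ge1$ such that $X_i=X_{i+p}$ for
all concept names $X$ of $\T_\M$. Let $X[k]=X_{i+(k\bmod p)}$. Then
$X_{i+(k\bmod p)+1}=X[k+1]$, and so Lemma~\ref{lem:path} turns the rules into the
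following inclusions, for all $k$:
\begin{equation}\label{eq:ring}
\begin{gathered}
B[k]\supseteq B[k+1],\qquad B[k]\supseteq q_0[k]\,O[k]\,F[k]\,E[k],\\
q[k]\supseteq q[k+1],\qquad q[k]\,E[k]\supseteq Z[k+1],\qquad
   Z[k]\,O[k]\supseteq A[k],\\
q[k]\,E[k]\supseteq q'[k+1]\,a[k]\,E[k+1]\quad\text{for }(q,!a,q'),\\
q[k]\,F[k]\,a[k]\supseteq q'[k+1]\,F[k+1]\quad\text{for }(q,?a,q').
\end{gathered}
\end{equation}
Since $q[0]\supseteq q[1]\supseteq\dots\supseteq q[p]=q[0]$, the set $q[k]$ does
not depend on $k$. We denote it by $\bar q$. This is what allows the state to
act at both ends of the queue.

\begin{example}
Suppose that the only instruction is $(q,!a,q)$, and that $p=2$. Then
\[
B[0]\supseteq\bar q\,O[0]F[0]E[0]\supseteq\bar q\,O[0]F[0]a[0]E[1]
\supseteq Z[2]O[0]F[0]a[0].
\]
As $Z[2]=Z[0]$, the last set includes $A[0]F[0]a[0]$. Without the repetition,
$Z$ would always be ahead of $O$.
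\end{example}

\begin{lemma}\label{lem:sound}
If $\M$ does not halt, then $\T_\M\models(A\sqsubseteq B,1)$.
\end{lemma}
\begin{proof}
With the notation above, associate with each snapshot $(q,r,w)$ the set
\[
K(q,r,w)=\bar q\;O[0]\,F[r]\,E[w]\prod_{r\le h<w}a_h[h].
\]
By \eqref{eq:ring}, $B[0]\supseteq K(q_0,0,0)$. The set of a snapshot includes
that of the next one: use the inclusion for a write instruction with $k=w$, or
that for a read instruction with $k=r$. Hence all these sets are included in
$B[0]$.

Choose a snapshot with $w=p-1$. Then $\bar q\,E[w]\supseteq Z[p]=Z[0]$, and so
\[
B[0]\supseteq A[0]\,F[r]\prod_{r\le h<w}a_h[h].
\]
The first factor contains $n$. The other factors are non-empty by the rules
$X\Rightarrow\top$, and consist of subsets of $n$. Thus $n\in B[0]=B_i$.
Finally, $B\Rightarrow\exists R.B$ gives
$B_i\subseteq\dots\subseteq B_0\subseteq B^\I(d)$. \qed
\end{proof}

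\section{The Countermodel}\label{sec:model}

For the converse, we need sets of monomials that satisfy \eqref{eq:ring}.
Choosing fresh variables for each required split is not an option, because the
new factors must be split in turn, while the witness has to be finite. Instead,
we show that every VASS can be represented within a single monomial. A counter
is represented by single variables, and a state by monomials that \emph{miss} a
combination of variables that the VASS cannot supply in this state. Given sets
$K_x$ for the counters $x$ and a vector $u$, we write
$K^u=\prod_xK_x^{u(x)}$.

\begin{lemma}\label{lem:vass}
For every VASS there are a monomial $n$ and sets $K_c,K_x\subseteq2^n$ for its
states $c$ and counters $x$, all containing the monomial $1$, such that
\begin{enumerate}
\item $K_cK^u\supseteq K_{c'}K^v$ for every transition $(c,u,v,c')$; and
\item $n\notin K_c$ if $c$ is reachable, and $K_c=2^n$ otherwise.
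\end{enumerate}
\end{lemma}
\begin{proof}
Add a counter that no transition uses. Let $U_c$ be the set of vectors $z$ such
that no configuration $(c,z')$ with $z'\ge z$ is reachable. This set is upward
closed, and it is non-empty because of the new counter. For a transition
$(c,u,v,c')$ and $z\ge0$,
\begin{equation}\label{eq:back}
z+v\in U_{c'}\quad\text{implies}\quad z+u\in U_c.
\end{equation}
Indeed, a reachable $(c,z')$ with $z'\ge z+u$ would lead to $(c',z'-u+v)$, where
$z'-u+v\ge z+v$. By Dickson's lemma, each $U_c$ has finitely many minimal
elements. Let $L$ bound all their entries. Then $z\in U_c$ implies
$\min(z,L)\in U_c$, where the minimum is taken componentwise, and the constant
vector $L$ is in every $U_c$.

Let $n$ be the disjoint union of sets $n_x$ of $L$ variables, one for each
counter $x$. For $s\subseteq n$, let $\miss(s)$ be the vector with entries
$|n_x\setminus s|$. Define
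\[
K_x=\{s\subseteq n_x\mid |s|\le1\},\qquad
K_c=\{s\subseteq n\mid\miss(s)\in U_c\}.
\]
All these sets contain the empty set, which is the monomial $1$. If $c$ is
reachable, then $\miss(n)=0\notin U_c$. Otherwise $U_c$ contains all vectors.
This proves the second claim.

For the first, note that $K^u$ consists of the subsets of $n$ with at most $u(x)$
variables from each $n_x$. Let $s=s'\cup s''$ with $s'\in K_{c'}$ and
$s''\in K^v$. Then $\miss(s)+v\ge\miss(s')$, so $\miss(s)+v\in U_{c'}$, and
$\miss(s)+u\in U_c$ by \eqref{eq:back}. Choose $s_0\subseteq s$ with exactly
$\min(u(x),|s\cap n_x|)$ variables from each $n_x$. Then $s_0\in K^u$ and
\[
\miss(s\setminus s_0)=\min(\miss(s)+u,L)\in U_c.
\]
Hence $s=(s\setminus s_0)\cup s_0\in K_cK^u$. \qed
\end{proof}

We apply this lemma to the inclusions \eqref{eq:ring} themselves, on a ring that
is too long for the machine to go around.

\begin{lemma}\label{lem:counter}
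If $\M$ halts, then $\T_\M\not\models(A\sqsubseteq B,1)$.
\end{lemma}
\begin{proof}
Choose $p$ such that $\M$ writes at most $p-2$ symbols. We now treat the $X[k]$,
for $k\in\mathbb Z_p$, as formal symbols. They are the states of a VASS if
$X\in Q\cup\{A,B,Z\}$, and its counters otherwise. The initial state is $B[0]$.
Each inclusion in \eqref{eq:ring} has exactly one state on either side. We read
it as a transition from left to right, which consumes the counters on the left
and produces those on the right.

In a reachable configuration with state $B[k]$, all counters are zero. We claim
that for every reachable configuration with state $q[k]$, where $q\in Q$, there
are $o\in\mathbb Z_p$ and a snapshot $(q,r,w)$ such that the counters
\[
O[o],\quad F[o+r],\quad E[o+w],\quad a_h[o+h]\ \ (r\le h<w)
\]
are $1$ and all others are $0$. This holds when a state $B[o]$ is left for
$q_0[o]$, and it is not affected by moving from $q[k]$ to $q[k+1]$. A write
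transition needs $k=o+w$, and produces the next snapshot. A read transition for
$a$ needs $k=o+r$ and a positive counter $a[o+r]$. The positions
$o,\ldots,o+w$ are distinct, so $r<w$ and $a=a_r$, and we again obtain the next
snapshot. This proves the claim.

A state $Z[k]$ is therefore entered only with $k=o+w+1$. As $1\le w+1\le p-1$,
we have $k\neq o$, and the counter $O[k]$ is zero. Hence no state $A[k]$ is
reachable.

Take $n$ and the sets from Lemma~\ref{lem:vass}. Let $\I$ have domain
$\mathbb Z_p$, with $X^\I(k)=K_{X[k]}$, $R^\I(k,k+1)=\{1\}$, and $R^\I$ empty
elsewhere. Then $(\exists R.C)^\I(k)=C^\I(k+1)$. The rules $X\Rightarrow\top$
hold because all sets contain $1$. The other rules amount to the inclusions
\eqref{eq:ring}, which hold by Lemma~\ref{lem:vass}. Moreover, $A^\I(k)=2^n$ for
all $k$, so $A\sqsubseteq\exists R.A$ holds. Thus $\I$ is a model of $\T_\M$ with
$n\in A^\I(0)\setminus B^\I(0)$. \qed
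\end{proof}

Together with Proposition~\ref{prop:upper} and Lemma~\ref{lem:sound}, this gives
our first main result.

\begin{theorem}\label{thm:comm}
For the commutative product, deciding $\T\models(A\sqsubseteq B,m)$ for
unrestricted TBoxes is $\Pi^0_1$-complete. Hardness holds for basic TBoxes and
$m=1$.
\end{theorem}

Lemma~\ref{lem:vass} also applies in the absence of roles. Given a VASS, use its
states and counters as concept names. Take the rule $x\Rightarrow\top$ for each
counter $x$, and the rule $c\prod_xx^{u(x)}\Rightarrow c'\prod_xx^{v(x)}$ for
each transition $(c,u,v,c')$. If $(c,z)$ is reachable, then by induction on the
run every model satisfies
$c_0^\I(d)\supseteq c^\I(d)\prod_xx^\I(d)^{z(x)}\supseteq c^\I(d)$. If $c$ is not
reachable, the sets of the lemma form a one-element model with
$n\in K_c\setminus K_{c_0}$. Hence $(c\sqsubseteq c_0,1)$ is entailed iff $c$ is
reachable.

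\begin{theorem}\label{thm:expspace}
For the commutative product, deciding $\T\models(A\sqsubseteq B,1)$ is
\textsc{ExpSpace}-hard for plain unrestricted TBoxes without roles.
\end{theorem}

\section{The Non-commutative Case}\label{sec:left}

We turn to the left-absorbing product. The previous reduction reorders factors
freely, so a different one is needed. We use the path only to produce a
conjunction of the form $S(VH)^k$, for some $k$ that depends on the model.
Role-free rules then show that this conjunction is subsumed by $B$, by checking
larger and larger parts of the table of a recurrence.

\subsection{The TBox}

Let $\Rec=(\Gamma,\delta,l,t)$ be a recurrence. The basic TBox $\T_\Rec$ contains
the axioms
\begin{equation}\label{eq:gadget}
\begin{aligned}
A&\sqsubseteq\exists R.A, & \exists R.M&\sqsubseteq M, &
  \exists R.X&\sqsubseteq X\sqcap U, & X&\sqsubseteq S,\\
A&\sqsubseteq M\sqcap N,\quad & (\exists R.M)\sqcap N&\sqsubseteq X,\quad &
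  \exists R.U&\sqsubseteq U, & \quad U&\sqsubseteq V\sqcap H,
\end{aligned}
\end{equation}
and the rules in Table~\ref{tab:rec}. All letters other than $R$, including the
elements of $\Gamma$, are distinct concept names. We regard the rules as a
rewriting system on words, where $\top$ is the empty word. The letters $V$ and
$H$ describe a path in the grid $\mathbb N^2$ that starts at $(0,0)$ and has
steps $(0,1)$ and $(1,0)$, respectively. The letters from $\Gamma$ and the
signals $J,F,G$ sit on the vertices of this path, and $S$ and $E$ delimit it.

\begin{table}[tb]
\caption{The rules of $\T_\Rec$, where $a,b,c$ range over $\Gamma$.}
\label{tab:rec}
\vspace*{-5mm}
\begin{align*}
&\text{(R1)} && B\Rightarrow SVHE,\qquad HV\Rightarrow VH,\qquad
   a\Rightarrow\top,\qquad E\Rightarrow\top\\
&\text{(R2)} && S\Rightarrow Sl,\qquad lV\Rightarrow lVl,\qquad
   E\Rightarrow tE,\qquad Ht\Rightarrow tHt\\
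&\text{(R3)} && aVbHc\Rightarrow aH\,\delta(a,c)\,Vc\qquad
   \text{if $\delta(a,c)$ is defined}\\
&\text{(R4)} && E\Rightarrow JE,\qquad VJ\Rightarrow JV,\qquad
   aJ\Rightarrow F,\qquad HF\Rightarrow FH\\
&\text{(R5)} && E\Rightarrow GE,\qquad VHG\Rightarrow GVH,\qquad
   SFG\Rightarrow SVH
\end{align*}
\end{table}

\begin{lemma}\label{lem:sound2}
If $\Rec$ is total, then $\T_\Rec\models(A\sqsubseteq B,1)$.
\end{lemma}
\begin{proof}
We first show that $S(VH)^kE$ rewrites to $S(VH)^{k+1}E$ for every $k\ge1$. By
(R1) and (R2),
\[
S(VH)^kE\Rightarrow^*SV^kH^kE\Rightarrow^*S\,l\,(Vl)^k(Ht)^kE.
\]
Now every vertex $(x,y)$ of the path carries the single letter $\tau(x,k-y)$. As
$\tau$ is total, (R3) can replace any two consecutive steps $V,H$ by $H,V$, and
it preserves this property. We do so until the path is $H^kV^k$, and erase all
letters from $\Gamma$ except $a=\tau(k,k)$ at the corner. By (R4), (R1), and
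(R5),
\begin{align*}
SH^kaV^kE&\Rightarrow^*SH^kaJV^kE\Rightarrow^*SFH^kV^kE\Rightarrow^*SF(VH)^kE\\
&\Rightarrow^*SFG(VH)^kE\Rightarrow S(VH)^{k+1}E.
\end{align*}
Using $B\Rightarrow SVHE$ and $E\Rightarrow\top$, we conclude that
$B\Rightarrow^*S(VH)^k$ for all $k\ge1$.

Let $\I$ be a model of $\T_\Rec$ and $n\in A^\I(d)$, and take the sets from
Lemma~\ref{lem:path}. The derivations above give
$B_0\supseteq S_0(V_0H_0)^k\supseteq X_0U_0^k$ for all $k\ge1$. By
\eqref{eq:gadget}, we have $M_{j+1}\subseteq M_j$, $U_{j+1}\subseteq U_j$, and
$X_{j+1}\subseteq X_jU_j$ for all $j$. The sets $M_j$ are finite, so
$M_{k+1}=M_k$ for some $k\ge1$. Then
\[
n\in A_k\subseteq M_kN_k=M_{k+1}N_k\subseteq X_k\subseteq X_0U_0^k
\subseteq B_0\subseteq B^\I(d),
\]
as required. \qed
\end{proof}

\subsection{The Countermodel}

Call a map $f$ from a linear order to itself \emph{progressive} if it is monotone
and $f(i)\ge i$ for all $i$. Such maps are familiar from the theory of finite
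monoids \cite{Pin86}. We order them pointwise, and write $fg$ for the map that
applies first $f$ and then $g$.

Fix $L\ge1$ and distinct variables $x_1,\ldots,x_L$, and let
$\pi_i=x_1\cdots x_i$. For a progressive map $f$ on $\{0,\ldots,L\}$, let $K_f$
be the set of all monomials $w$ over these variables such that, for all $i$
and $j$,
\[
\pi_iw=\pi_j\quad\text{implies}\quad j\le f(i).
\]
Thus $f$ bounds how far $w$ can extend a prefix of $\pi_L$. Clearly $1\in K_f$,
and $f\le g$ implies $K_f\subseteq K_g$. The next lemma lets us calculate with
maps in place of sets of monomials.

\begin{lemma}\label{lem:maps}
For all progressive maps $f,g$ on $\{0,\ldots,L\}$ we have $K_fK_g=K_{fg}$.
Moreover, $\pi_L\in K_f$ iff $f(0)=L$.
\end{lemma}
\begin{proof}
We write monomials without repetitions. The \emph{span} of $w\neq1$ is the pair
$(i,j)$, where $j$ is the largest index in $w$, and $i$ is least such that
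$x_{i+1},\ldots,x_j$ all occur in $w$, in this order. If $k\ge j$, then
$\pi_kw=\pi_k$. If $i\le k<j$, then $\pi_kw=\pi_j$. If $k<i$, then $\pi_kw$ is
not a prefix of $\pi_L$. Hence $w\in K_f$ iff $j\le f(i)$. As $\pi_L$ has span
$(0,L)$, the second claim follows.

Let $u\in K_f$, $v\in K_g$, and $\pi_iuv=\pi_j$. Then $\pi_iu$ is a prefix
$\pi_k$ of $\pi_j$. So $k\le f(i)$ and $j\le g(k)\le g(f(i))$. Thus
$uv\in K_{fg}$.

Conversely, let $w\in K_{fg}$. We can assume that $w\neq1$. Let $(i,j)$ be its
span and $k=f(i)$, so that $j\le g(k)$. If $k\ge j$, then $w\in K_f$, and if
$k=i$, then $w\in K_g$; in both cases we take $1$ as the other factor. Otherwise
$i<k<j$, and we cut $w=uv$ directly after $x_k$. The largest index in $u$ is $k$,
and $u$ contains $x_{i+1},\ldots,x_k$ in order. If $i>0$, then $x_i$ does not
precede $x_{i+1}$, by the minimality of $i$. Hence $u$ has span $(i,k)$. The word
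$v$ contains $x_{k+1},\ldots,x_j$ in order but not $x_k$, so it has span $(k,j)$.
Thus $u\in K_f$ and $v\in K_g$. \qed
\end{proof}

We will use maps that move through the grid and raise an error flag when they
meet a letter at a vertex where it does not belong. The signal $G$ rounds the
smallest error up to a whole diagonal step.

\begin{lemma}\label{lem:counter2}
If $\Rec$ is not total, then $\T_\Rec\not\models(A\sqsubseteq B,1)$.
\end{lemma}
\begin{proof}
Let $p\ge1$ be such that $\tau(p,p)$ is undefined.

\smallskip\noindent\emph{The maps.}
Order the triples $(x,y,e)\in\mathbb N^2\times\{0,1\}$ lexicographically by
$(x+y,x,e)$; the bit $e$ is the flag. This order is invariant under translations
of $(x,y)$ and has order type $\omega$. We identify the triples, in increasing
order, with the numbers $p,p+1,\ldots$, so that $(0,0,0)=p$. Let $L=(p,p,1)$, and
hence $L-1=(p,p,0)$. Define the following subsets of $\mathbb N^2$:
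\begin{gather*}
P_l=\{(x,y)\mid x=0\},\qquad P_t=\{(x,y)\mid y=p\},\\
P_J=\{(x,y)\mid x=p\},\qquad P_F=\{(x,y)\mid y\ge1\},\\
P_a=\{(x,y)\mid y\le p,\ \tau(x,p-y)=a\}\qquad(a\in\Gamma\setminus\{l,t\}).
\end{gather*}
For every $a\in\Gamma$, including $l$ and $t$, we have:
\begin{equation}\label{eq:correct}
\text{if $(x,y)\in P_a$, and $x\ge1$ or $y<p$, then $y\le p$ and
$\tau(x,p-y)=a$.}
\end{equation}
We assign progressive maps on $\mathbb N$ to some letters, and denote each map by
its letter. They all fix $0,\ldots,p-1$, and act on triples as follows.
\begin{itemize}
\item $V(x,y,e)=(x,y+1,e)$ and $H(x,y,e)=(x+1,y,e)$.
\item A \emph{test} $a\in\Gamma\cup\{J,F\}$ \emph{passes} at $(x,y)$ if
  $(x,y)\in P_a$. In this case it fixes $(x,y,e)$, and otherwise it maps this
  triple to $(x,y,1)$.
\item $G(z)$ is the least triple of the form $(i,i,0)$ with $(i,i,0)\ge z$.
\end{itemize}
We truncate each map $f$ to $i\mapsto\min(f(i),L)$ on $\{0,\ldots,L\}$. For
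progressive maps, truncation preserves composition and order, so inequalities
may be checked before truncating.

For $j\le L$, let $\st j$ be the progressive map that sends $0$ to $j$ and every
other point to $L$. Then $\st jf=\st{f(j)}$, and $\st L$ is the largest map. We
set $S=\st p$, $B=\st{L-1}$, and $E(i)=\max(i,L-1)$.

\smallskip\noindent\emph{The rules.}
A word denotes the composition of its letters. We show that $u\ge v$ for every
rule $u\Rightarrow v$ of Table~\ref{tab:rec}. If $v$ is empty, this holds because
$u$ is progressive.

Consider the other rules that use only $V$, $H$, and tests. Their two sides fix
$0,\ldots,p-1$ and translate $(x,y)$ by the same vector. So it suffices to show
that, from any starting vertex, if all tests of $u$ pass then all tests of $v$
pass. For $HV\Rightarrow VH$ there is nothing to show. For $lV\Rightarrow lVl$
and $VJ\Rightarrow JV$, the test does not depend on $y$. For $Ht\Rightarrow tHt$
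and $HF\Rightarrow FH$, it does not depend on $x$. For (R3), suppose that
$(x,y)\in P_a$ and $(x+1,y+1)\in P_c$. By \eqref{eq:correct}, we get $y<p$ and
$c=\tau(x+1,p-y-1)$, and then $a=\tau(x,p-y)$. Hence
$\delta(a,c)=\tau(x+1,p-y)$, and this test passes at $(x+1,y)$. For
$aJ\Rightarrow F$, suppose that $(p,y)\in P_a$. By \eqref{eq:correct},
$\tau(p,p-y)$ is defined. The choice of $p$ gives $y\ge1$, so $F$ passes.

The maps $t$, $J$, and $G$ fix $L-1$, and so send points below $L$ to points
below $L$. Thus $tE=JE=GE=E$. The test $l$ passes at $(0,0)$, so $Sl=S$. The test
$F$ fails there, so $SFG=\st{(1,1,0)}=SVH$. Since $(1,1,0)\le L-1$, we also get
$SVHE=\st{L-1}=B$.

It remains to check $VHG\ge GVH$ on a triple $z$. The map $VHG$ sends $z$ to some
$(i,i,0)$ with $i\ge1$. By translation invariance, $z\le(i-1,i-1,0)$. Hence
$G(z)\le(i-1,i-1,0)$, and $GVH$ sends $z$ to at most $(i,i,0)$.

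\smallskip\noindent\emph{The interpretation.}
The domain of $\I$ is $\{0,\ldots,p+1\}$. Let $k^+=\min(k+1,p+1)$. We set
$R^\I(k,k^+)=\{1\}$, and $R^\I$ is empty elsewhere. Each concept name is
interpreted at each element by a set $K_f$, and we only specify $f$. The names
occurring in Table~\ref{tab:rec} receive the maps above at element $0$, and
$\st L$ at all other elements. At every element, $A$ receives $\st L$, and $U$
receives the truncated translation $VH$ defined above. At element $k$, the names
$M,N,X$ receive
\[
M^{(k)}=\st{p+1-k},\qquad
N^{(k)}(i)=\begin{cases}L&\text{if }i\ge p+1-k,\\ i&\text{otherwise,}\end{cases}
\qquad X^{(k)}=\st p\,U^k.
\]
By Lemma~\ref{lem:maps}, it suffices to check the axioms as inequalities between
maps. The rules hold at $0$, as shown above. They hold at the other elements
because there every non-empty word denotes $\st L$. For the same reason,
$X\sqsubseteq S$ and $U\sqsubseteq V\sqcap H$ hold at all $k\ge1$, and at $0$
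they hold with equality.

We turn to the other axioms in \eqref{eq:gadget}. The maps for $A$ and $U$ do not
depend on $k$, and we have $M^{(k^+)}\le M^{(k)}$ and $M^{(k)}N^{(k)}=\st L$. For
$k\le p$,
\[
M^{(k+1)}N^{(k)}=\st{p-k}\le\st p\le X^{(k)}
\qquad\text{and}\qquad X^{(k+1)}=X^{(k)}U.
\]
For $k=p+1$, the two corresponding axioms hold because $(p+1,p+1,0)>L$, and so
$X^{(p+1)}=\st L$. Hence $\I$ is a model of $\T_\Rec$. By Lemma~\ref{lem:maps},
$\pi_L\in A^\I(0)\setminus B^\I(0)$. \qed
\end{proof}

Lemmas~\ref{lem:sound2} and~\ref{lem:counter2} and Proposition~\ref{prop:upper}
yield our second main result.

\begin{theorem}\label{thm:left}
For the left-absorbing product, deciding $\T\models(A\sqsubseteq B,m)$ for
unrestricted TBoxes is $\Pi^0_1$-complete. Hardness holds for basic TBoxes and
$m=1$.
\end{theorem}

\section{Unique Labels}\label{sec:labels}

In applications, labels usually identify axioms. To cover this setting, we add an
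axiom that collects all labels. Consider either product, and let $\T$ be the
corresponding TBox $\T_\M$ or $\T_\Rec$. Add to it $\top\sqsubseteq\exists R$, and
$\top\sqsubseteq C$ for each of its concept names $C$. The countermodels of
Lemmas~\ref{lem:counter} and~\ref{lem:counter2} satisfy these axioms with label
$1$. Let $C_i\sqsubseteq D_i$, $1\le i\le h$, be the resulting GCIs. The TBox
$\T'$ consists of all $(C_i\sqsubseteq D_i,v_i)$ and
\[
(\top\sqsubseteq\exists R',v),\qquad
(\exists R'.D_1\sqcap\dots\sqcap\exists R'.D_h\sqcap B\sqsubseteq B',v'),
\]
where $R'$ and $B'$ are new names, and the labels are distinct variables.

For each concept $C$ over the names of $\T$ we define a monomial $\mu(C)$. If $C$
is a concept name, it is the label of $\top\sqsubseteq C$. Further,
$\mu(\top)=1$, $\mu(C\sqcap D)=\mu(C)\mu(D)$, and $\mu(\exists R.C)=v_R\,\mu(C)$,
where $v_R$ is the label of $\top\sqsubseteq\exists R$. By induction,
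$\mu(C)\in C^\I(d)$ for every model $\I$ of $\T'$ and every $d$. The monomial
\[
m=v'\prod_{i=1}^h\big(v\,v_i\,\mu(C_i)\big)
\]
contains all labels, and $\T'\models(B\sqsubseteq B',m)$. We claim that
$\T'\models(A\sqsubseteq B',m)$ iff $\T\models(A\sqsubseteq B,1)$. Let $\eta$ be
the homomorphism on monomials that erases all labels.

Suppose that $\T\models(A\sqsubseteq B,1)$. Let $\I$ be a model of $\T'$ and
$n\in A^\I(d)$. Applying $\eta$ to all monomials of $\I$ gives a model of $\T$.
Hence there is $n'\in B^\I(d)$ with $\eta(n')=\eta(n)$. Since $m$ absorbs all
labels, $mn=mn'\in B'^{\,\I}(d)$.

Otherwise, take the countermodel and the witness $n$ constructed earlier, with
variables that are not labels. Add an element $d^*$ at which every concept name
is interpreted as $\{1\}$. Give the value $\{1\}$ to $R$ on $(d^*,d^*)$, and to
$R'$ on all pairs $(d,d^*)$, and interpret $B'$ like $B$. Every $C_i$ and $D_i$
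has the value $\{1\}$ at $d^*$. So the resulting interpretation $\J$ satisfies all
axioms of $\T'$ when their labels are replaced by $1$. Let $\I$ be obtained from
$\J$ by replacing the set $K$ of each concept name and role by $\eta^{-1}(K)$.

For sets $K,K'$ of monomials without labels, we have
$\eta^{-1}(KK')=\eta^{-1}(K)\,\eta^{-1}(K')$. Only the inclusion from left to
right for the left-absorbing product needs an argument. If $\eta(w)=xy$, cut
$w=w_1w_2$ so that $\eta(w_1)=x$. Then $\eta(w_2)$ is $y$ without the variables
of $x$. Reinserting these variables in $w_2$ gives a monomial $w_2'$ with
$\eta(w_2')=y$ and $w_1w_2'=w$.

It follows that $C^\I(d)=\eta^{-1}(C^\J(d))$ for every concept $C\neq\top$
occurring in $\T'$. No right-hand side is $\top$, and $\eta$ maps each label to
$1$, so $\I$ is a model of $\T'$. As $\eta(mn)=n$, the monomial $n$ is a witness
against $(A\sqsubseteq B',m)$. This proves the claim, and with it the following
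theorem.

\begin{theorem}\label{thm:labels}
For both products, with labels multiplied on the left, deciding
$\T\models(A\sqsubseteq B,m)$ is $\Pi^0_1$-complete for unrestricted TBoxes with
two roles whose axioms are labelled by pairwise distinct variables.
\end{theorem}

\section{Conclusions}

We have shown that the upper bounds of \cite{Pen21} cannot be carried over to the
full syntax of \ELHr. The restriction on right-hand sides was adopted to avoid
unintuitive consequences, but without it subsumption is undecidable, both for the
Trio product and for the left-absorbing one. By Proposition~\ref{prop:upper},
there is then no computable bound on the number of variables in a smallest
witness. Since instance checking remains decidable, the reduction from
subsumption to assertion entailment \cite[Theorem~6]{BOPP20} has no computable
counterpart in the unrestricted logic either.

Our results concern the semantics of \cite{BOPP20,Pen21} applied directly to
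complex right-hand sides. They do not affect the alternative of normalising a
TBox before it is annotated. Both reductions also use the two excluded
constructors together, and we have not settled what happens when only one of them
is admitted. In particular, for the commutative product without roles, we only
know that the problem is \textsc{ExpSpace}-hard and in $\Pi^0_1$. An extension of
Lemma~\ref{lem:vass} to Petri nets without a control state would be a natural
first step towards closing this gap.

\end{document}
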